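\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\begin{frontmatter}

\title{Seeking Nash Equilibrium with Freely Adapted Amplitudes: A Characterization by Locally Ordinal Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A player who adapts its dither amplitude to remove steady-state oscillation also changes its learning rate. This paper determines the games in which all players can do so freely. Actions are scalars in compact intervals, and marginal payoffs are continuous. We prove that projected gradient play converges for all vanishing player-specific rates (players may stop learning) and all vanishing gradient errors if and only if two conditions hold: the partial derivatives of one $C^\infty$ function have the signs of the marginal payoffs, and no subgame has a nontrivial connected set of stationary points. The same conditions characterize the convergence of a sampled, payoff-only extremum seeking scheme on an unknown stable plant started near rest, for all small vanishing amplitudes and suitably vanishing measurement errors. If the conditions fail and each payoff is strictly concave in the player's own action, then no rule that moves continuously and can optimize a fixed payoff converges under all schedules and vanishing errors. As consequences, such a potential exists for every game whose Jacobian is strictly diagonally dominant with negative diagonal, and for every game $C^2$-close to one with a smooth strongly concave exact potential.
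\end{abstract}

\end{frontmatter}

\section{Introduction}

Firms in a market, users of a network and consumers in a power grid often have to reach a Nash equilibrium (NE) while observing only their own payoffs. Extremum seeking (ES) does this by adding a sinusoidal dither to each action \cite{FKB}. A dither of constant amplitude leaves a steady-state oscillation.

Zahedi, Khayatian, Arefi and Yin \cite{ZKAY} proposed to remove this oscillation by letting each player adapt its own amplitude with the law of \cite{WCM}. After averaging, the amplitude of a player multiplies its gradient. The players therefore learn at different, time-varying rates, and some may stop early. The stability argument of \cite{ZKAY} assumes diagonal dominance and tests the Jacobian at frozen amplitudes. Early stopping already affects the single-agent scheme \cite{AG}, for which exact convergence has since been obtained with growing demodulation gains \cite{YDK}. In a game the ratios of the rates matter as well. Constant unequal rates are studied in \cite{CRMB}, and a separation of time scales can change the outcome of ES \cite{RWKBS}. This leads to a question that does not depend on a particular amplitude law: \emph{in which games does play settle down however the players adapt their amplitudes?}

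Two sufficient conditions are classical in asynchronous computation and stochastic approximation. The vector field may be a gradient, or it may come from a contraction in the maximum norm \cite{BT,Tsi,Bor}. The second condition corresponds to diagonal dominance, and the two are treated by different arguments. An exact criterion is known for linear iterations with arbitrary bounded delays \cite{CM}, but it excludes many gradient systems.

In game theory, Monderer and Shapley \cite{MS} showed that a finite game has no improvement cycle exactly when it has a generalized ordinal potential. They also noted the lack of a useful characterization of differentiable ordinal potential games. Order-theoretic results for infinite games \cite{VN,Kuk} give no smoothness. Derivative conditions are studied in \cite{Ewe,AND}; those of \cite{Ewe} show that ordinal potentials in the sense of \cite{MS} are very restrictive. Bervoets, Bravo and Faure \cite{BBF} introduced \emph{locally ordinal potentials}, whose partial derivatives need only have the signs of the marginal payoffs, and used them as a sufficient condition for learning. Games close to potential games are studied in \cite{COP}, where the conclusions concern approximate equilibria.

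This paper shows that a locally ordinal potential is also necessary. For games with scalar actions in compact intervals, the results are the following.
\begin{itemize}
\item Gradient play converges for all vanishing nonnegative rates and all vanishing errors if and only if the game has a $C^\infty$ locally ordinal potential and every subgame has a totally disconnected stationary set (Theorem~\ref{th1}). The result is global. It assumes only continuous marginal payoffs and allows many equilibria.
\item The same equivalence holds for a sampled, payoff-only ES scheme on a stable nonlinear plant, with small amplitudes and suitably vanishing measurement errors. The ratios of the amplitudes are unrestricted (Theorem~\ref{th2}).
\item For strictly concave payoffs, memory does not enlarge the class of games, as long as each player moves continuously and can optimize a fixed payoff (Theorem~\ref{th3}).
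\item The two classical conditions are cases of one condition: diagonally dominant games with concave payoffs, and maximum-norm contractions, have smooth locally ordinal potentials. We also give an explicit test for strictly concave two-player games with a unique NE, and a criterion for the potential to survive perturbations of the game (Theorems~\ref{th4} and~\ref{th5}).
\end{itemize}

The proof builds on Conley's link between chains and Lyapunov functions \cite{Con}, on its use in stochastic approximation \cite{BHS}, and on the smoothing methods of converse Lyapunov theory \cite{CLS,BS}. Those theorems do not give the present result. Wherever one marginal payoff vanishes, the closed cone of possible motions contains a line, so the point is recurrent for the cone field. The potential must nevertheless be strictly monotone there in the actions of the players whose marginal payoffs do not vanish. In the other direction, a fast player can make arbitrarily many small wrong moves while a slow player barely moves. We control their total effect by a version of the Morse--Sard argument \cite{Mor,Sar} with monotone parameters.

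Section~\ref{sec2} describes the model and the algorithm. Section~\ref{sec3} contains the theorems and their proofs. Examples, a discussion and the conclusion follow in Sections~\ref{sec4}--\ref{sec6}. Two technical lemmas are proved in the appendices.

\section{Preliminaries}
\label{sec2}

There are $N\ge2$ players. Nominal action profiles lie in $U=\prod_{i=1}^N[\alpha_i,\beta_i]$, where $\alpha_i<\beta_i$. We write $\Pi_i$ for the projection onto $[\alpha_i,\beta_i]$ and $\|\cdot\|$ for the maximum norm. Smooth means $C^\infty$. The plant and the measured payoffs are
\begin{equation}
\label{plant}
\dot x=f(x,u),\qquad J_i=g_i(x),
\end{equation}
where $f$ and $g_i$ are smooth and unknown to the players. The first assumption is the usual one \cite{FKB,ZKAY}.

\begin{ass}
\label{as1}
There is a smooth map $l$ on a neighborhood of $U$ with $f(l(u),u)=0$, and $\partial_xf(l(u),u)$ is Hurwitz for every $u\in U$.
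\end{ass}

The steady-state payoffs are $h_i=g_i\circ l$, and the marginal payoffs are $F_i=\partial h_i/\partial u_i$. The first-order condition of player $i$ at $u$ is
\begin{equation}
\label{foc}
F_i(u)(s-u_i)\le0\qquad\text{for all }s\in[\alpha_i,\beta_i].
\end{equation}
If each $h_i$ is concave in $u_i$, then $u$ is an NE of the steady-state game exactly when (\ref{foc}) holds for all $i$.

The algorithm runs in stages $k=0,1,\dots$ of length $2T_k$, where $T_k=T_0+k$. With $t$ measured from the start of the stage, player $i$ uses
\begin{equation}
\label{es}
\begin{split}
u_i(t)&=\hat u_i^k+a_i^k\eta_i(t),\qquad \eta_i(t)=\sin(2\pi\omega_it/T_k+\phi_i),\\
\hat u_i^{k+1}&=\Pi_i\Big(\hat u_i^k+\frac{2K_i}{T_k}\int_{T_k}^{2T_k}\big(J_i(t)+\nu_i(t)\big)\eta_i(t)\,dt\Big).
\end{split}
\end{equation}
Here $K_i>0$ is a gain and $\nu_i$ is a measurement error. The amplitude $a_i^k$ may be produced by any law. For a given $\bar a>0$, amplitudes and errors are \emph{admissible} if
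\begin{equation}
\label{adm}
0\le a_i^k\le\bar a,\quad a_i^k\to0,\quad |\nu_i|\le\min\{\bar a,\ \theta_ka_i^k+\zeta_k\}\ \text{ in stage }k,
\end{equation}
for some nonnegative sequences with $\theta_k\to0$ and $\sum_k\zeta_k<\infty$.

\begin{ass}
\label{as2}
The $\omega_i$ are positive integers, and for each $i$ the number $\gamma_i=\gcd\{\omega_j:j\ne i\}$ does not divide $\omega_i$.
\end{ass}

For example, assign a different prime to each player, and let $\omega_i$ be the product of the primes of the other players.

We shall show that averaging reduces (\ref{es}) to
\begin{equation}
\label{run}
u_i^{k+1}=\Pi_i\big(u_i^k+d_i^k(F_i(u^k)+e_i^k)+w_i^k\big),\qquad u^0\in U.
\end{equation}
A \emph{run} is a solution of (\ref{run}) in which, for every $i$, we have $d_i^k\ge0$, $d_i^k\to0$, $e_i^k\to0$, and the series $\sum_kw_i^k$ converges. The rates of different players are unrelated, and $\sum_kd_i^k$ may be finite. Unless more is stated, $F:U\to\R^N$ is any continuous map. Its modulus of continuity is denoted by $\mu$.

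\begin{definition}[cf.\ \cite{BBF}]
A \emph{potential} is a smooth function $P:\R^N\to\R$ such that $\sgn\partial_iP(u)=\sgn F_i(u)$ for all $u\in U$ and all $i$, where $\sgn0=0$.
\end{definition}

A subgame is obtained by freezing the players outside a nonempty set $S$ at a profile $v\in U$. Its stationary set is
\[
Z_S(v)=\{u\in U:\ u_j=v_j\text{ for }j\notin S,\quad F_i(u)=0\text{ for }i\in S\}.
\]
We say that the game satisfies condition (T) if every $Z_S(v)$ is totally disconnected. This holds, for instance, if these sets are finite.

\begin{definition}
An \emph{$\eps$-chain} is a finite sequence $u^0,\dots,u^L$ in $U$, with $L\ge0$, such that for all $k<L$ and all $i$,
\[
\|u^{k+1}-u^k\|\le\eps,\qquad \sgn(u_i^{k+1}-u_i^k)\,F_i(u^k)\ge-\eps .
\]
A \emph{box} $B\subset U$ is a product of compact intervals, some of which may be points. The set of players with a nondegenerate interval is $I(B)$. We write $p\preceq_Bq$ if, for every $\eps>0$, an $\eps$-chain in $B$ leads from $p$ to $q$. The box is \emph{acyclic} if $p\preceq_Bq\preceq_Bp$ implies $p=q$.
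\end{definition}

The relation $\preceq_B$ is reflexive and transitive, and we abbreviate $\preceq_U$ to $\preceq$. Unlike a Conley chain, an $\eps$-chain allows no move at all against a marginal payoff of size greater than $\eps$.

\section{Main Results}
\label{sec3}

We first study the averaged recursion and then return to the plant. The last two subsections treat other learning rules and particular classes of games.

\subsection{Analysis of the averaged system}

\begin{theorem}
\label{th1}
For a continuous map $F:U\to\R^N$, the following are equivalent.
\begin{enumerate}
\item[(i)] Every run converges.
\item[(ii)] Every run with $w\equiv0$ converges.
\item[(iii)] $U$ is acyclic.
\item[(iv)] The game has a potential and satisfies {\rm(T)}.
\end{enumerate}
In that case the limit of a run satisfies (\ref{foc}) for every player with $\sum_kd_i^k=\infty$.
\end{theorem}

The proof uses three lemmas.

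\begin{lemma}
\label{lem1}
Let $B$ be a box.
\begin{enumerate}
\item[(a)] If $\eps_n$-chains in $B$ lead from $p^n$ to $q^n$, where $\eps_n\to0$, $p^n\to p$ and $q^n\to q$, then $p\preceq_Bq$. In particular, $\preceq_B$ is closed.
\item[(b)] Let $B$ be acyclic, $p\in B$ and $F_i(p)>0$. There is $\eps>0$ such that $u_i\le u_i'$ whenever $u$ and $u'$ lie within $\eps$ of $p$ and an $\eps$-chain in $B$ leads from $u$ to $u'$. The symmetric statement holds if $F_i(p)<0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $r>0$ be less than half of every nonzero $|p_i-q_i|$. Let $\kappa_i$ send $[p_i-r,p_i+r]$ to $p_i$, send $[q_i-r,q_i+r]$ to $q_i$, and fix all other numbers. Each $\kappa_i$ is nondecreasing. Applying these maps to the coordinates of a chain therefore either preserves the direction of a move or cancels the move. Points stay in $B$ and are displaced by at most $r$. For large $n$, the image of the $n$th chain is thus an $(\eps_n+2r+\mu(r))$-chain from $p$ to $q$. Since $r$ can be arbitrarily small, $p\preceq_Bq$.

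(b) Otherwise there are $1/n$-chains with both ends tending to $p$, each containing a downward move of player $i$. That move starts at a point $q^n$ with $F_i(q^n)\le1/n$. A cluster point $q$ of $(q^n)$ differs from $p$, and (a) gives $p\preceq_Bq\preceq_Bp$.
\end{proof}

The next lemma is the decomposition behind the Morse--Sard theorem \cite{Mor,Sar}, with a parameter $z$ carried along. It is proved in \ref{appA}.

\begin{lemma}
\label{lem2}
Let $G(s,z)$ be smooth on an open subset of $\R^m\times\R^{m'}$. The set $\{\partial_sG=0\}$ is a countable union of sets $\Phi(E)$ with the following properties. The map $\Phi(y,z)=(\psi(y,z),z)$ is smooth from an open set $O\subset\R^{m_0}\times\R^{m'}$, with $0\le m_0\le m$, into the domain of $G$. On $E\subset O$, all $y$-derivatives of $G\circ\Phi$ of positive order vanish.
\end{lemma}

\begin{lemma}
\label{lem3}
Let $B$ be acyclic. Let $G$ be smooth, with $\sgn\partial_iG=\sgn F_i$ on $B$ for all $i\in I(B)$. Then $p\preceq_Bq$ implies $G(p)\le G(q)$.
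\end{lemma}

\begin{proof}
We ignore the frozen coordinates. Suppose that $p\preceq_Bq$ and $G(q)<G(p)$, and put $\Lambda=(G(q),G(p))$. Take $1/n$-chains in $B$ from $p$ to $q$. For $c\in\Lambda$, let $\xi_n(c)$ be the first point of the $n$th chain at which $G\le c$. Let $\xi$ be a cluster point of $(\xi_n)$ in the compact product space $B^\Lambda$. By the uniform continuity of $G$ on $B$ and Lemma~\ref{lem1}(a),
\begin{equation}
\label{xi}
G(\xi(c))=c,\qquad \xi(c)\preceq_B\xi(c')\quad\text{for }c>c'.
\end{equation}
We derive a contradiction by showing that $\Lambda$ has measure zero.

Fix a sign pattern $\sigma$, and let $B_\sigma$ be the set of points of $B$ at which $\sgn F_i=\sigma_i$ for all $i\in I(B)$. Write $u=(s,z)$, where $s$ collects the coordinates with $\sigma_i=0$. After reflecting coordinates, we may assume that all other $\sigma_i$ equal $1$. By Lemma~\ref{lem2}, after shrinking the sets $E$, the set $B_\sigma$ is a countable union of sets $\Phi(E)$.

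Fix one of them and put $H=G\circ\Phi$. On $E$ we have $(\partial_sG)\circ\Phi=0$, so $\partial_zH=(\partial_zG)\circ\Phi$ has positive components there. By continuity and Lemma~\ref{lem1}(b), each point of $E$ is the center of a closed cube $W\subset O$ with two properties. First, $\partial_zH>0$ componentwise on $W$. Second, for $(y,z),(y',z')\in E\cap W$, the relation $\Phi(y,z)\preceq_B\Phi(y',z')$ implies $z\le z'$ componentwise. Countably many such cubes cover $E$.

Suppose that $c>c'$, $\xi(c)=\Phi(y,z)$ and $\xi(c')=\Phi(y',z')$, with both arguments in $E\cap W$. Then $z\le z'$ by (\ref{xi}), and Taylor's formula at $(y,z)$ gives
\[
0<c-c'=H(y,z)-H(y',z')\le H(y,z)-H(y',z)\le M\|y-y'\|^{N+1},
\]
where $M$ depends only on $H$ and $W$. Divide the $y$-range of $W$ into $n^{m_0}$ equal cubes. The set $\{c:\xi(c)\in\Phi(E\cap W)\}$ is then covered by at most $n^N$ sets of diameter $O(n^{-N-1})$. Letting $n\to\infty$ shows that it is null. Countably many of these sets cover $\Lambda$, which is impossible.
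\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}]
Clearly (i) implies (ii).

\medskip\noindent\emph{(ii) implies (iii).}
Suppose that $p\preceq q\preceq p$ with $p\ne q$. Concatenate closed $1/n$-chains from $p$ through $q$, for $n=1,2,\dots$. In each step of the $n$th chain, change the coordinates one at a time. This raises the tolerance $1/n$ to at most $1/n+\mu(1/n)$. After subdividing further, we obtain a nonconvergent sequence $(u^k)$ and positive numbers $\eps_k\to0$ with the following property. Step $k$ moves one player $i$, in a direction $\sigma_k\in\{-1,1\}$, by a length in $(0,\eps_k^2]$, and
\begin{equation}
\label{stair}
\sigma_kF_i\ge-\eps_k\quad\text{on the segment }[u^k,u^{k+1}].
\end{equation}
For this player put $e_i^k=2\sigma_k\eps_k$ and
\[
d_i^k=\frac{|u_i^{k+1}-u_i^k|}{|F_i(u^k)+e_i^k|}\le\eps_k .
\]
Set all other rates and errors to zero. Then $(u^k)$ is a run with $w\equiv0$, which contradicts (ii).

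\medskip\noindent\emph{(iii) implies (i).}
Given a run, put $v^k=u^k+\sum_{m\ge k}w^m$. Then $v^k-u^k\to0$, $v^{k+1}-v^k\to0$, and
\begin{equation}
\label{refl}
v_i^{k+1}-v_i^k=d_i^k(F_i(u^k)+e_i^k)+r_i^k .
\end{equation}
The projection term $r_i^k$ is positive only if $u_i^{k+1}=\alpha_i$, and negative only if $u_i^{k+1}=\beta_i$.

Fix a small $\delta>0$, and let $\tilde v^k$ be the projection of $v^k$ onto $\prod_i[\alpha_i+\delta,\beta_i-\delta]$. For large $k$ we have $\|v^k-u^k\|\le\delta$ and $\|\tilde v^k-u^k\|\le2\delta$. If $\tilde v_i^{k+1}>\tilde v_i^k$, then $v_i^{k+1}>v_i^k$ and $v_i^{k+1}>\alpha_i+\delta$. Hence $u_i^{k+1}>\alpha_i$ and $r_i^k\le0$, so (\ref{refl}) gives $F_i(u^k)+e_i^k>0$. Downward moves are symmetric. Every sufficiently late segment of $(\tilde v^k)$ is therefore a $(\delta+\mu(2\delta))$-chain.

Since $\delta$ is arbitrary, Lemma~\ref{lem1}(a) gives $p\preceq q\preceq p$ for any two cluster points $p,q$ of $(u^k)$. Thus $(u^k)$ has a limit $u^\infty$.

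If $F_i(u^\infty)>0$ and $u_i^\infty<\beta_i$, then (\ref{refl}) gives $v_i^{k+1}-v_i^k\ge d_i^kF_i(u^\infty)/2$ for large $k$. Hence $\sum_kd_i^k<\infty$. The other way of violating (\ref{foc}) is symmetric. This proves the last assertion of the theorem.

\medskip\noindent\emph{(iii) implies (iv).}
Any two points of a connected subset of $Z_S(v)$ are joined, inside that subset, by a finite sequence with steps at most $\eps$. Such a sequence is an $\eps$-chain in both directions. Hence (T) holds.

Call a smooth, compactly supported function $Q$ \emph{compatible} if, on $U$ and for all $j$,
\[
F_j\ge0\ \Rightarrow\ \partial_jQ\ge0,\qquad F_j\le0\ \Rightarrow\ \partial_jQ\le0 .
\]
Given $p\in U$ and $i$ with $F_i(p)\ne0$, we construct a compatible $Q$ with $\partial_iQ(p)\ne0$. By symmetry, assume that $F_i(p)>0$. Take $\eps$ from Lemma~\ref{lem1}(b), and let $V=\{v\in U:\|v-p\|\le\eps\}$. For $u\in U$ define
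\[
R(u)=\sup\{v_i:\ v\in V\text{ and an $\eps$-chain leads from $v$ to $u$}\},
\]
with $R(u)=p_i-\eps$ if the set is empty. The function $R$ is bounded and nondecreasing along $\eps$-chains. By the choice of $\eps$, it equals $u_i$ on $V$. It is Borel, because the pairs joined by an $\eps$-chain of a given length form a compact set.

Let $\rho$ be a smooth probability density supported in the interior of $U$. Choose $\tau\in(0,1)$ such that $r=\tau\diam U$ satisfies $2r\le\eps$ and $\mu(2r)\le\eps$. Put
\[
Q(u)=\tau^{-N}\int_UR(v)\,\rho\Big(\frac{v-(1-\tau)u}{\tau}\Big)\,dv .
\]
This function is smooth and compactly supported. For $u\in U$,
\[
Q(u)=\int_UR\big((1-\tau)u+\tau y\big)\rho(y)\,dy .
\]
Suppose that $F_j(u)\ge0$. Consider an upward move of player $j$ between two points of $U$ that lie within $r$ of $u$. For each $y\in U$, the map $v\mapsto(1-\tau)v+\tau y$ sends this move to a one-step $\eps$-chain. Thus $Q$ does not decrease along the move, and $\partial_jQ(u)\ge0$. The case $F_j(u)\le0$ is symmetric, so $Q$ is compatible. At points of $U$ within $r$ of $p$, the function $Q(u)-(1-\tau)u_i$ is constant. Hence $\partial_iQ(p)=1-\tau>0$.

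By the Lindel\"of property, there are compatible functions $Q_1,Q_2,\dots$ such that, whenever $F_i(p)\neq0$, some $\partial_iQ_n(p)$ is nonzero. The series
\[
P=\sum_n\frac{2^{-n}Q_n}{1+\|Q_n\|_{C^n}}
\]
converges with all its derivatives, and its sum is a potential.

\medskip\noindent\emph{(iv) implies (iii).}
Let $P$ be a potential. We prove by induction on $|I(B)|$ that, for every box $B$,
\begin{equation}
\label{strict}
p\preceq_Bq\ \text{ and }\ p\ne q\quad\Longrightarrow\quad P(p)<P(q).
\end{equation}
For $B=U$ this gives (iii). There is nothing to prove if $I(B)$ is empty. Assume (\ref{strict}) for all boxes of smaller dimension than $B$.

\emph{Step 1: boxes on which some $F_j$, $j\in I(B)$, has no zero.} Say that $F_j>0$ on $B$. For small $\eps$, the coordinate $u_j$ is nondecreasing along $\eps$-chains in $B$. Thus $p\preceq_Bq$ implies $p_j\le q_j$. If $p_j=q_j$, the chains lie in the slice $u_j=p_j$, and (\ref{strict}) follows from the induction hypothesis. This also shows that $B$ is acyclic. If $p_j<q_j$, apply Lemma~\ref{lem3} to $G=P-\lambda u_j$, where $0<\lambda<\min_B\partial_jP$. It gives $P(q)-P(p)\ge\lambda(q_j-p_j)>0$.

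\emph{Step 2: a uniform gain away from stationary points.} For a general $B$, let $Z$ be the set of its points at which $F_i=0$ for all $i\in I(B)$. Let $K\subset B\setminus Z$ be compact. For all small $\delta>0$, each box
\[
B_u=\{v\in B:\|v-u\|\le2\delta\},\qquad u\in K,
\]
is covered by Step~1. For each such $\delta$ there is $\eta>0$ with the following property:
\begin{quote}
$(*)$ If an $\eta$-chain in $B$ starts in $K$ and ends at its first point at distance at least $\delta$ from the start, then $P$ increases by at least $\eta$ from its start to its end.
\end{quote}
Otherwise Lemma~\ref{lem1}(a) would give $u\in K$ and $u'$ with $\|u-u'\|=\delta$, $u\preceq_{B_u}u'$ and $P(u')\le P(u)$. This contradicts Step~1.

\emph{Step 3: $p\preceq_Bq$ implies $P(p)\le P(q)$.} By Sard's theorem on the affine hull of $B$, the compact set $P(Z)$ has measure zero. If $P(q)<P(p)$, choose an interval $[c,c+3b]\subset(P(q),P(p))$, with $b>0$, that misses $P(Z)$. Apply Step~2 to $K=B\cap P^{-1}[c,c+3b]$, with $\delta$ so small that $P$ varies by less than $b$ over distances at most $\delta$ in $B$.

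A sufficiently fine chain from $p$ to $q$ has a segment inside $K$ along which $P$ falls by more than $2b$. Cut this segment into consecutive pieces as in $(*)$ and a remainder that stays within $\delta$ of its start. Each complete piece increases $P$, and the remainder lowers it by less than $b$. This is a contradiction.

\emph{Step 4: strictness.} Let $p\preceq_Bq$ with $p\neq q$, and take $1/n$-chains in $B$ from $p$ to $q$. A subsequence converges in the Hausdorff metric to a connected set containing $p$ and $q$. By (T), the compact set $Z\cup\{q\}$ is totally disconnected. The limit therefore contains a point $u\notin Z\cup\{q\}$.

Apply Step~2 to a compact neighborhood $K$ of $u$ in $B$ that misses $Z\cup\{q\}$, with $\delta$ less than the distance from $K$ to $q$. All late chains of the subsequence visit $K$ and then contain a piece as in $(*)$. Passing to limits of the ends of these pieces gives $p\preceq_Bp'$ and $q'\preceq_Bq$ with $P(q')\ge P(p')+\eta$. Step~3 now yields $P(q)\ge P(p)+\eta$. This proves (\ref{strict}).
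\end{proof}

\subsection{Singular perturbation analysis}

We now transfer the characterization to the payoff-only loop.

\begin{theorem}
\label{th2}
Let Assumptions~\ref{as1} and~\ref{as2} hold, and fix gains $K_i>0$. There are $r,a^\ast,T^\ast>0$ such that, for $0<\bar a\le a^\ast$ and $T_0\ge T^\ast$, the following are equivalent for the system (\ref{plant}), (\ref{es}).
\begin{enumerate}
\item[(a)] The steady-state game has a potential and satisfies {\rm(T)}.
\item[(b)] The action $u(t)$ converges for every $\hat u^0\in U$, every initial state with $\|x(0)-l(\hat u^0)\|\le r$, and all admissible amplitudes and errors.
\end{enumerate}
In that case $x(t)\to l(u^\infty)$ and $J_i(t)\to h_i(u^\infty)$, where $u^\infty=\lim u(t)$. The limit satisfies (\ref{foc}) for every player with $\sum_ka_i^k=\infty$. If all these sums diverge and each $h_i$ is concave in $u_i$, then $u^\infty$ is an NE of the steady-state game.
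\end{theorem}

The proof rests on the following estimate, which is established in \ref{appB}. Its point is that the error caused by the other players' dithers is proportional to $a_i$, up to an exponentially small term, however small $a_i$ is.

\begin{lemma}
\label{lem4}
Under Assumptions~\ref{as1} and~\ref{as2}, there are $r,C,\lambda>0$ with the following property. In a stage with $T\ge1$, $\hat u\in U$, $a\in[0,r]^N$ and $\|x(0)-l(\hat u)\|\le r$,
\begin{gather}
\|x(t)-l(\hat u)\|\le C\big(e^{-\lambda t}\|x(0)-l(\hat u)\|+\|a\|\big),\label{est1}\\
\Big|\frac2T\int_T^{2T}J_i\eta_i\,dt-a_iF_i(\hat u)\Big|\le Ca_i\Big(\|a\|+\frac1T\Big)+Ce^{-\lambda T}.\label{est2}
\end{gather}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th2}]
Suppose that stage $k$ starts within $r$ of $l(\hat u^k)$. By (\ref{adm}) and Lemma~\ref{lem4}, both the final value of $\|x-l(\hat u^k)\|$ and the step $\|\hat u^{k+1}-\hat u^k\|$ are $O(\bar a+e^{-\lambda T_0})$. For small $a^\ast$ and large $T^\ast$, stage $k+1$ therefore starts within $r$ of $l(\hat u^{k+1})$. Hence the lemma applies to every stage.

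By (\ref{adm}) and (\ref{est2}), the sequence $(\hat u^k)$ satisfies (\ref{run}) with
\[
d_i^k=K_ia_i^k,\qquad e_i^k=O(\|a^k\|+T_k^{-1}+\theta_k),\qquad w_i^k=O(e^{-\lambda T_k}+\zeta_k).
\]
It is thus a run. Under (a), Theorem~\ref{th1} gives its convergence and the first-order conditions. Since $a^k\to0$, the action $u(t)$ has the same limit. By (\ref{est1}), $\|x-l(\hat u^k)\|$ tends to zero at the ends of the stages. It then tends to zero at their starts, and by (\ref{est1}) again throughout the stages. This proves (b) and the remaining assertions.

If (a) fails, Theorem~\ref{th1} provides a nonconvergent run with $w\equiv0$. Discard an initial part, so that its rates and errors are as small as we wish. Start the plant at rest at the first remaining profile. Use zero amplitudes and errors until $Ce^{-\lambda T_k}\le\bar a/2$; nothing moves during these stages. From then on, after reindexing the run, take $a_i^k=d_i^k/K_i$ and $\nu_i=c_i^k\eta_i$, where
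\[
c_i^k=a_i^k\big(F_i(\hat u^k)+e_i^k\big)-\frac2{T_k}\int_{T_k}^{2T_k}J_i\eta_i\,dt .
\]
The integral does not depend on the measurement errors of stage $k$, so this is well defined. These choices are admissible by (\ref{est2}), and $(\hat u^k)$ reproduces the run. Thus (b) fails.
\end{proof}

\begin{remark}
Any payoff-driven amplitude law can be used after clipping its output to the interval $[\bar a/(k+2),\,\bar a/\ln(k+3)]$. This guarantees $a_i^k\to0$ and $\sum_ka_i^k=\infty$. The players need not use the same law.
\end{remark}

\begin{remark}
The low-order non-resonance conditions of \cite{FKB,ZKAY} do not give (\ref{est2}). They allow $(\omega_1,\omega_2)=(1,5)$. With zero phases, a term $u_1^5$ in a static payoff $J_2$ then adds $a_1^5/16$ to the demodulated signal of player 2, even when $a_2=0$.
\end{remark}

\subsection{Other learning rules}

One might hope to avoid the condition of Theorem~\ref{th1} by using filters, momentum or other memory. The next result excludes this for a broad class of rules.

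A \emph{learner} is a rule, with arbitrary memory, that moves an action continuously in $[\alpha_i,\beta_i]$ from a given initial value as its own clock runs. It may inspect in any way the payoff that it currently faces, as a function of its own action. While its clock is stopped, its action and memory are frozen. The learner is \emph{consistent} if, whenever the function that it faces stays equal to one strictly concave $C^1$ function after finitely many changes, the maximizer of that function is a cluster point of its action.

\begin{theorem}
\label{th3}
Let each $h_i$ be $C^1$ and strictly concave in $u_i$, and suppose that the conditions of Theorem~\ref{th1} fail. There are an initial profile and numbers $e_k\to0$ with the following property. For any consistent learners, one can run their clocks in turns, showing the player $i$ of turn $k$ the payoff $h_i+e_ku_i$, so that the action profile does not converge. Some players may receive no turn.
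\end{theorem}

\begin{proof}
Take the nonconvergent sequence in (\ref{stair}). Discard an initial part so that every player moves either never or infinitely often. If a move ends at $\alpha_i$ or $\beta_i$, shift that value into the interior, by less than half the length of this move and of the same player's next move. Directions are preserved and the shifts tend to zero. The sequence therefore still does not converge, and (\ref{stair}) holds with new positive numbers $\eps_k\to0$.

In turn $k$, run the clock of the player $i$ who makes step $k$, with $e_k=2\sigma_k\eps_k$. The derivative of its modified payoff has sign $\sigma_k$ at the interior point $u_i^{k+1}$. By concavity, the maximizer lies strictly beyond that point in the direction $\sigma_k$. By consistency and continuity, the action reaches $u_i^{k+1}$ in finite time. End the turn there. The profile then visits every $u^k$ in order.
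\end{proof}

\subsection{Games that satisfy the condition}

Acyclicity can often be checked without finding a potential. A \emph{class} is an equivalence class of the relation $p\preceq q\preceq p$. Classes are compact by Lemma~\ref{lem1}(a).

\begin{lemma}
\label{lem5}
Let the coordinate $u_i$ have minimum $m_i$ and maximum $M_i>m_i$ on a class $\mathcal C$. Then there are $p,q\in\mathcal C$ with $p_i=M_i$, $F_i(p)\ge0$, $q_i=m_i$ and $F_i(q)\le0$.
\end{lemma}

\begin{proof}
Take $1/n$-chains from a fixed point of $\mathcal C$ with $u_i=m_i$ to a fixed point of $\mathcal C$ with $u_i=M_i$. Let $p^n$ be the point just before the $n$th chain first has $u_i\ge M_i$. Then $F_i(p^n)\ge-1/n$ and $p_i^n\to M_i$. Any cluster point $p$ belongs to $\mathcal C$ by Lemma~\ref{lem1}(a). The point $q$ is found symmetrically.
\end{proof}

\begin{theorem}
\label{th4}
\begin{enumerate}
\item[(a)] The conditions of Theorem~\ref{th1} hold if $F$ is $C^1$ and $\partial_iF_i+\sum_{j\ne i}|\partial_jF_i|<0$ on $U$ for all $i$. They also hold if $F(u)=\mathcal T(u)-u$, where $\mathcal T$ is a contraction in the maximum norm.
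\item[(b)] Let $N=2$, let each $F_i$ be strictly decreasing in $u_i$, and let the NE be unique. Denote the best-response maps by $b_1,b_2$. The conditions of Theorem~\ref{th1} hold if and only if $\varphi=b_1\circ b_2$ has no point of least period two.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Either hypothesis implies $(p_i-q_i)(F_i(p)-F_i(q))<0$ whenever $|p_i-q_i|=\|p-q\|>0$. If a class has more than one point, apply Lemma~\ref{lem5} to a coordinate with the largest $M_i-m_i$. The resulting points violate this inequality.

(b) A point of least period two gives a closed path of four best responses. Its subdivisions are $\eps$-chains for arbitrarily small $\eps$, so $U$ is not acyclic.

Conversely, let a class with more than one point have bounding box $I_1\times I_2$. The maps $b_i$ are continuous. By Lemma~\ref{lem5}, if $I_i$ is nondegenerate then $b_i(I_{3-i})\supset I_i$. Hence both intervals are nondegenerate, and $\varphi(I_1)\supset I_1=[m,M]$.

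The rest is a standard argument for interval maps (cf.\ \cite{Cop}). Let $s^\ast$ be the unique fixed point of $\varphi$, and suppose that there is no point of least period two. Then both $\varphi(s)-s$ and $\varphi^2(s)-s$ have the sign of $s^\ast-s$. Choose $s_\pm\in I_1$ with $\varphi(s_+)=M$ and $\varphi(s_-)=m$. Then $s_+\le s^\ast\le s_-$, and equality on either side would force $m=M$. By the intermediate value theorem, some $s\in[s_+,s^\ast)$ has $\varphi(s)=s_-$. This gives $\varphi^2(s)=m\le s$, a contradiction.
\end{proof}

Exact potentials can be destroyed by arbitrarily small changes of the payoffs. The potentials considered here persist, provided that the linearized subgames also satisfy the condition.

\begin{theorem}
\label{th5}
Let $F$ be $C^1$ and satisfy the conditions of Theorem~\ref{th1}. Suppose that, for every $p\in U$ and every nonempty $S$ with $F_i(p)=0$ for all $i\in S$, the linear field
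\[
y\mapsto\Delta y,\qquad \Delta=(\partial_jF_i(p))_{i,j\in S},
\]
satisfies them on $[-1,1]^S$. Then so does every field that is sufficiently close to $F$ in $C^1(U)$. In particular, this conclusion holds for $F=\nabla P_0$, if $P_0$ is smooth and has a negative definite Hessian on $U$.
\end{theorem}

\begin{proof}
The definitions and Theorem~\ref{th1} apply unchanged to one player, so $S$ may be a singleton. Suppose that $F^n\to F$ in $C^1$, and that $F^n$ has a class $\mathcal C_n$ of diameter $\delta_n>0$. Choose $p^n,q^n\in\mathcal C_n$ at distance $\delta_n$. We pass to subsequences freely.

A $1/n$-chain of $F^n$ is an $o(1)$-chain of $F$. Lemma~\ref{lem1}(a) and acyclicity for $F$ therefore give $\delta_n\to0$. Assume that $p^n\to p$, and that the set $S$ of coordinates that vary on $\mathcal C_n$ is independent of $n$. For $i\in S$, Lemma~\ref{lem5} and the uniform Lipschitz bound give $F_i^n(p^n)=O(\delta_n)$. Thus $F_i(p)=0$, and we may assume that $F_i^n(p^n)/\delta_n\to c_i$.

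For fixed $n$, closed $\eps$-chains of $F^n$ through $p^n$ and $q^n$ accumulate only on $\mathcal C_n$ as $\eps\to0$, by Lemma~\ref{lem1}(a). Choose one that has $\eps\le\delta_n/n$ and stays within $\delta_n/n$ of $\mathcal C_n$. In the variable $y=(u-p^n)/\delta_n$ it satisfies $\|y\|\le2$, and $|y_j|\le1/n$ for $j\notin S$. Uniformly along it,
\[
F_i^n(u)/\delta_n=c_i+(\Delta y_S)_i+o(1),\qquad i\in S.
\]
Its $S$-coordinates thus form a closed $o(1)$-chain of the field $c+\Delta y_S$, passing through $0$ and a point of norm one. By Lemma~\ref{lem1}(a), the box $[-2,2]^S$ is not acyclic for this field. Condition (T) for the linear field makes $\Delta$ invertible. Translating by $\Delta^{-1}c$ and then shrinking shows that $[-1,1]^S$ is not acyclic for $y\mapsto\Delta y$. This is a contradiction.

For the last assertion, $F$ has the potential $P_0$, and each linear field has the potential $y^\top\Delta y/2$. Strict concavity gives (T) in both cases.
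\end{proof}

\section{Examples}
\label{sec4}

Consider first the duopoly of \cite{ZKAY} on $U=[0,1]^2$. Its plant is $\dot x_1=-4x_1+x_1x_2+u_1$, $\dot x_2=-4x_2+u_2$, which satisfies Assumption~\ref{as1}. The steady-state payoffs are
\[
h_1=-u_1^2+\tfrac32u_1u_2-\tfrac5{32}u_1,\qquad h_2=-u_2^3+3u_1u_2 .
\]
The equilibria in $U$ are $(\frac{25}{64},\frac58)$, $(\frac1{64},\frac18)$ and $(0,0)$. Diagonal dominance holds only at the first. However, $P=h_1-u_2^3/2$ has $\partial_1P=F_1$ and $\partial_2P=F_2/2$, and all sets $Z_S(v)$ are finite. The frequencies $(2,3)$ used in \cite{ZKAY} satisfy Assumption~\ref{as2}. With the parameters and initial states of Theorem~\ref{th2}, the scheme (\ref{es}) therefore converges to an NE from every $\hat u^0\in U$, for all admissible amplitudes with divergent sums.

Next let $U=[-1,1]^2$, $c>0$ and
\[
h_1=-\tfrac12u_1^2+cu_1u_2,\qquad h_2=-\tfrac12u_2^2-cu_1u_2 .
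\]
This game is strongly monotone. If $\Delta$ is its Jacobian, then $D\Delta$ is Hurwitz for every constant positive diagonal matrix $D$. It thus passes the frozen-amplitude test for every $c$. Yet Theorem~\ref{th4}(b) shows that all runs converge if and only if $c<1$. For $c>1$ no errors are needed to sustain an oscillation, since the players can take turns going clockwise around the boundary of $U$, always uphill.

For $c=\frac12$ a potential is
\[
P=-u_1^4-u_1^3u_2+\tfrac14u_1^2u_2^2+u_1u_2^3-u_2^4 .
\]
Indeed,
\[
\partial_1P=(4u_1^2+5u_1u_2+2u_2^2)F_1,\qquad \partial_2P=(2u_1^2-5u_1u_2+4u_2^2)F_2,
\]
and both quadratic factors are positive definite. The Hessian of any potential of this game at the origin has the form $D\Delta$, with $D$ diagonal and nonnegative. Symmetry forces $D=0$. A search among quadratic functions would therefore miss the potential that Theorem~\ref{th4}(a) guarantees.

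\section{Discussion}
\label{sec5}

Theorem~\ref{th1} applies to any continuous vector field on a box, so it is also a theorem on asynchronous stochastic approximation. Suppose that $w_i^k=d_i^k\xi_i^k$, where the rates are predictable and square summable, and the $\xi_i^k$ are martingale differences with bounded conditional variance. Then $\sum_kw_i^k$ converges almost surely. Condition (iv) therefore gives almost sure convergence with no balance condition between the rates. By Theorem~\ref{th4}(a), the Bellman residual of a finite discounted Markov decision process has, on every box, the same coordinate signs as the gradient of a smooth function. Vector actions in boxes are covered when each coordinate has its own rate, by treating the coordinates as players.

The necessity statements use both vanishing errors and the freedom of some players to stop. If either is excluded, condition (iv) remains sufficient, but we do not claim that it is necessary. No convergence rate is asserted, since the amplitudes may make learning arbitrarily slow. The scheme (\ref{es}) uses common stage boundaries and holds the estimates fixed within a stage, so Theorem~\ref{th2} does not cover the continuously integrating loop of \cite{ZKAY}. As in \cite{FKB,ZKAY}, the equilibria are those of the steady-state game.

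\section{Conclusion}
\label{sec6}

For games with scalar actions in compact intervals, convergence under arbitrary vanishing rates and errors was shown to be equivalent to the existence of a smooth locally ordinal potential together with condition (T). The equivalence was carried over to a sampled payoff-only ES scheme on a stable plant. For strictly concave payoffs, it was shown that no consistent learner with continuous actions avoids the condition. Diagonal dominance, the usual assumption in Nash equilibrium seeking, turns out to be one way of having such a potential.

\appendix

\section{Decomposition of a partial critical set}
\label{appA}

We prove Lemma~\ref{lem2} by induction on $m$. Put $A=\{\partial_sG=0\}$. For $m=0$ the conditions on derivatives are empty, and the identity map suffices. For $m\ge1$, the identity map also handles the points at which all $s$-derivatives of $G$ of positive order vanish.

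At any other point of $A$, the lowest positive order of a nonzero $s$-derivative is at least two. Hence there are an $s$-derivative $\Gamma$ of $G$, of positive order, and an index $j$ such that $\Gamma=0$ and $\partial_{s_j}\Gamma\ne0$ at that point. There are countably many pairs $(\Gamma,j)$. For each of them, the implicit function theorem covers the set $\{\Gamma=0,\ \partial_{s_j}\Gamma\ne0\}$ by countably many smooth graphs $s_j=\chi(s_{-j},z)$.

Let $\Psi(s_{-j},z)$ parametrize one such graph. It leaves $z$ unchanged. By the chain rule, the first $s_{-j}$-derivatives of $G\circ\Psi$ vanish on $\Psi^{-1}(A)$. Apply the induction hypothesis to $G\circ\Psi$, and compose the resulting maps with $\Psi$. Finally, intersect each set $E$ with the preimage of $A$. The sets so obtained have the required properties, and their union is $A$. \qed

\section{Estimates for one stage}
\label{appB}

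We prove Lemma~\ref{lem4}. All constants are uniform in $\hat u\in U$ and $T\geq1$. Extend the input of the stage periodically to all $t\ge0$. Write $x^\ast=l(\hat u)$, $A=\partial_xf(x^\ast,\hat u)$ and $b=\partial_{u_i}f(x^\ast,\hat u)$.

By compactness, $\|e^{At}\|\le Me^{-2\lambda t}$ for some $M,\lambda>0$. By Gronwall's inequality, any $\tilde A(t)$ with $\|\tilde A(t)-A\|\le\lambda/M$ has a transition matrix bounded by $Me^{-\lambda(t-s)}$. This applies to averages of $\partial_xf$ along segments in a ball of fixed small radius around $(x^\ast,\hat u)$. Below, $\tilde A$ denotes such an average. Inside the ball,
\[
\frac{d}{dt}(x-x^\ast)=\tilde A(t)(x-x^\ast)+O(\|a\|).
\]
Variation of constants gives (\ref{est1}) up to the first exit time. For small $r$, this bound shows that there is no exit.

Let $\bar x$ be the solution with the same initial state and with $a_i$ replaced by zero. It also satisfies (\ref{est1}). Its input has period $\tau=T/\gamma_i$, so $\bar x(\cdot)$ and $\bar x(\cdot+\tau)$ solve the same equation inside the ball. Hence $\bar x(t+\tau)-\bar x(t)=O(e^{-\lambda t})$. On $[T,2T]$, the signal $g_i(\bar x)$ therefore differs from a $\tau$-periodic function by $O(e^{-\lambda T})$. The harmonics of such a function on $[T,2T]$ are multiples of $\gamma_i$, so it is orthogonal to $\eta_i$ by Assumption~\ref{as2}. Thus
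\begin{equation}
\label{leak}
\frac2T\int_T^{2T}g_i(\bar x)\,\eta_i\,dt=O(e^{-\lambda T}).
\end{equation}
This proves (\ref{est2}) when $a_i=0$.

For $a_i>0$, the function $\xi=(x-\bar x)/a_i$ satisfies
\[
\dot\xi=\tilde A(t)\xi+\tilde b(t)\eta_i,\qquad\xi(0)=0,
\]
where $\tilde A-A$ and $\tilde b-b$ are $O(\|a\|+e^{-\lambda t})$ by (\ref{est1}). Put $v=\partial_il(\hat u)$, so that $Av+b=0$. Since $\dot\eta_i=O(1/T)$,
\[
\frac d{dt}(\xi-v\eta_i)=\tilde A(t)(\xi-v\eta_i)+O\big(\|a\|+e^{-\lambda t}+T^{-1}\big).
\]
Variation of constants, together with $(1+t)e^{-\lambda t}=O(1/T)$ for $t\ge T$, gives $\xi=v\eta_i+O(\|a\|+T^{-1})$ on $[T,2T]$. Since $\nabla g_i(x^\ast)\cdot v=F_i(\hat u)$, on that interval we have
\[
g_i(x)-g_i(\bar x)=a_i\big(F_i(\hat u)\eta_i+O(\|a\|+T^{-1})\big).
\]
Multiply by $2\eta_i/T$, integrate, and use $\frac2T\int_T^{2T}\eta_i^2\,dt=1$ and (\ref{leak}). This gives (\ref{est2}). \qed

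\begin{thebibliography}{99}

\bibitem{FKB} P. Frihauf, M. Krsti\'c, T. Ba\c{s}ar, Nash equilibrium seeking in noncooperative games, IEEE Trans. Automat. Control 57 (2012) 1192--1207.

\bibitem{ZKAY} Z. Zahedi, A. Khayatian, M. M. Arefi, S. Yin, Seeking Nash equilibrium in non-cooperative differential games, J. Vib. Control, doi:10.1177/10775463221122120; arXiv:2003.01098.

\bibitem{WCM} L. Wang, S. Chen, K. Ma, On stability and application of extremum seeking control without steady-state oscillation, Automatica 68 (2016) 18--26.

\bibitem{AG} K. T. Atta, M. Guay, Comment on ``On stability and application of extremum seeking control without steady-state oscillation'', Automatica 103 (2019) 580--581.

\bibitem{YDK} C. T. Yilmaz, M. Diagne, M. Krsti\'c, Exponential and prescribed-time extremum seeking with unbiased convergence, arXiv:2401.00300.

\bibitem{CRMB} B. Chasnov, L. J. Ratliff, E. Mazumdar, S. A. Burden, Convergence analysis of gradient-based learning with non-uniform learning rates in non-cooperative multi-agent settings, arXiv:1906.00731.

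\bibitem{RWKBS} B. Ratto, A. Williams, M. Krsti\'c, T. Ba\c{s}ar, A. Scheinker, Nested extremum seeking converges to Stackelberg equilibrium, arXiv:2603.24756.

\bibitem{BT} D. P. Bertsekas, J. N. Tsitsiklis, Parallel and Distributed Computation: Numerical Methods, Prentice Hall, 1989.

\bibitem{Tsi} J. N. Tsitsiklis, Asynchronous stochastic approximation and Q-learning, Mach. Learn. 16 (1994) 185--202.

\bibitem{Bor} V. S. Borkar, Stochastic Approximation: A Dynamical Systems Viewpoint, Cambridge University Press, 2008.

\bibitem{CM} D. Chazan, W. Miranker, Chaotic relaxation, Linear Algebra Appl. 2 (1969) 199--222.

\bibitem{MS} D. Monderer, L. S. Shapley, Potential games, Games Econom. Behav. 14 (1996) 124--143.

\bibitem{VN} M. Voorneveld, H. Norde, A characterization of ordinal potential games, Games Econom. Behav. 19 (1997) 235--242.

\bibitem{Kuk} N. S. Kukushkin, Cournot tatonnement and potentials, J. Math. Econom. 59 (2015) 117--127.

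\bibitem{Ewe} C. Ewerhart, Ordinal potentials in smooth games, Econom. Theory 70 (2020) 1069--1100.

\bibitem{AND} S. Arefizadeh, A. Nedich, G. Dasarathy, On characterizations of potential and ordinal potential games, arXiv:2405.06253.

\bibitem{BBF} S. Bervoets, M. Bravo, M. Faure, Learning with minimal information in continuous games, Theor. Econ. 15 (2020) 1471--1508; arXiv:1806.11506.

\bibitem{COP} O. Candogan, A. Ozdaglar, P. A. Parrilo, Dynamics in near-potential games, Games Econom. Behav. 82 (2013) 66--90.

\bibitem{Con} C. Conley, Isolated Invariant Sets and the Morse Index, American Mathematical Society, 1978.

\bibitem{BHS} M. Bena\"{\i}m, J. Hofbauer, S. Sorin, Stochastic approximations and differential inclusions, SIAM J. Control Optim. 44 (2005) 328--348.

\bibitem{CLS} F. H. Clarke, Yu. S. Ledyaev, R. J. Stern, Asymptotic stability and smooth Lyapunov functions, J. Differential Equations 149 (1998) 69--114.

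\bibitem{BS} P. Bernard, S. Suhr, Lyapounov functions of closed cone fields: from Conley theory to time functions, Comm. Math. Phys. 359 (2018) 467--498.

\bibitem{Mor} A. P. Morse, The behavior of a function on its critical set, Ann. of Math. 40 (1939) 62--70.

\bibitem{Sar} A. Sard, The measure of the critical values of differentiable maps, Bull. Amer. Math. Soc. 48 (1942) 883--890.

\bibitem{Cop} W. A. Coppel, The solution of equations by iteration, Proc. Cambridge Philos. Soc. 51 (1955) 41--43.

\end{thebibliography}

\end{document}
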